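# The Cost of Decentralization in Bandit Optimization on Directed Graphs with a Delayed Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a team of players who act in the order given by a directed acyclic graph, see only the actions of their parents, randomize privately, and receive one common bandit reward. The reward is an arbitrary function of the joint action. It is chosen by an adversary who sees the play with a delay of $D$ rounds. For a central controller, the regret per round vanishes for every $D$. We determine the long-run minimax regret per round of the team, for every graph and every delay. It is zero if the graph is complete, and of order $1/D$ if the graph has one source but is not complete. If the graph has $k\ge2$ sources, it is of order $D^{-(k+1)/(2k+1)}$, up to a factor $\log^2D$. In the last case, the players draw their common randomness from the rewards themselves, using a learning rule that withstands forged feedback.

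## 1 Introduction

A team that learns in an adversarial environment must be both coordinated and unpredictable. A central controller achieves this by drawing the joint action at random. Players who randomize privately must instead create correlation from what they observe, and the adversary eventually observes the same things. The cost of decentralization should therefore depend on who observes whom, and on how quickly the adversary reacts.

Östman, Gattami and Gillblad (2023) proposed a model for the first of these factors. Players sit on a directed acyclic graph (DAG), observe their parents, and share a bandit reward. The authors state square-root regret bounds for rewards that are sums over disjoint cliques, and they compare these bounds with the centralized one. Under their assumption, any two players whose actions interact are joined by an edge. Their work thus leaves open what a missing edge costs.

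For stochastic rewards, teams with a common reward were studied by Chang et al. (2022), and leader-follower hierarchies by Kao et al. (2022). Hou (2024) obtained sublinear adversarial regret in multi-stage systems. The closest results on private randomness concern the collision model of multiplayer bandits. There, Bubeck et al. (2020) proved that regret is linear against an adaptive adversary and sublinear against an oblivious one, and Gan (2026) obtained square-root regret in the oblivious case. We know of no regret bounds for the delays between these two extremes.

Related questions arise outside learning. Gossner and Tomala (2007) study how a team generates secret correlation against an imperfectly informed opponent in a known repeated game. Dey et al. (2010) study coding against a delayed jammer. In our problem the payoffs are unknown. Moreover, the only signal shared by players without parents is the reward, which the adversary controls.

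We borrow several tools. These are the reduction of a random seed to a short index (Newman, 1991), used for bandits by Bubeck et al. and by Gan, and random functions as extractors (Trevisan and Vadhan, 2000). We also use the rounding scheme of Kleinberg and Tardos (2002), score-function estimates (Williams, 1992), extrapolation to zero noise (as in Temme et al., 2017), and the sequential test of Page (1954).

**Contributions:** We allow arbitrary joint rewards and classify all DAGs by their minimax joint pseudo-regret over $T$ rounds against an adversary with delay $D$ (Theorem 3.11). A source is a player without parents.

| Graph | Minimax regret | Range |
|---|---|---|
| complete | $\Theta(\sqrt T)$ | all $T,D$ |
| one source, not complete | $\Theta(\sqrt T+T/D)$ | all $T,D$ |
| $k\ge2$ sources | $TD^{-(k+1)/(2k+1)}$, up to a factor $\log^2(2D)$ | $T\ge D^5$ |

The first row is the rate stated by Östman et al. The other two rows are our contribution, and the third takes most of the work. The constants depend on the number of joint actions, and we make no claim of computational efficiency.

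## 2 Problem formulation

Let $\mathcal G$ be a DAG on $n$ players. It is *complete* if every two players are adjacent, and we write $k$ for its number of sources. Player $i$ has the action set $\mathcal A_i=\{0,\dots,A_i-1\}$ with $A_i\ge2$. The joint action space $\mathcal A=\prod_i\mathcal A_i$ has $K$ elements. The players know $\mathcal G$, $\mathcal A$, $T$ and $D$, and agree on their strategies in advance. Each player has a private random seed, and the seeds are independent.

Round $t\in[T]$ has three steps.

1. The adversary chooses $r_t:\mathcal A\to[0,1]$ as a function of its own randomness and of the joint actions $\mathbf a(1),\dots,\mathbf a(t-D)$.
2. Each player sees the current actions of its parents and then acts.
3. All players observe $r_t(\mathbf a(t))$.

The adversary knows the strategies, including any tables they use, but not the seeds. It is fully adaptive for $D=1$ and oblivious for $D\ge T$. The joint pseudo-regret is
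$$R(T)=\max_{\mathbf x\in\mathcal A}\mathbb E\sum_{t=1}^T\big(r_t(\mathbf x)-r_t(\mathbf a(t))\big).$$
Let $R^\star(\mathcal G,T,D)$ be its infimum over strategies of its supremum over adversaries. A central controller has regret $O(\sqrt T)$ for every $D$, so we define the *cost of decentralization* as
$$\mathrm{cost}(\mathcal G,D)=\limsup_{T\to\infty}R^\star(\mathcal G,T,D)/T .$$

Our lower bounds use the fact that **the seeds remain independent given the past**. To see this, fix the adversary's randomness and a sequence of joint actions. These determine everything each player has observed. The sequence is therefore played if and only if each seed lies in a certain set, which is a product event.

Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $K$; note that $k\le n\le\log_2K$. Since $R^\star\le T$, we may assume that $D$ exceeds such a constant when proving the upper bounds that involve $D$.

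In those proofs the players round rewards down to multiples of $1/D$, which changes the regret by at most $T/D$. There are $e^{O(D\log D)}$ sequences of at most $D$ *rounded* reward functions. Finally, each player who is not a source selects one of its parents. This divides the players into $k$ trees, called *groups*, each rooted at a source.

## 3 Analysis of the joint pseudo-regret

We begin with the intuition. Suppose that two joint actions are good and all others are bad. If the adversary can predict which good action will be played, it can favor the other one. The team therefore needs a common secret, and it needs a new one every $D$ rounds.

On a complete graph the first player can draw the choice and the others can follow, at no cost. A single source can send a new secret to everybody by making a few deliberate mistakes. Several sources can reach one another only through the reward, and they cannot easily tell whether their actions affect it. We treat the three cases in this order.

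For complete graphs, the proof of Östman et al. applies the follower's guarantee to rounds in which the leader need not have played the relevant action. We therefore give an independent proof, for a different algorithm. It combines implicit exploration (Kocák et al., 2014) with a cancellation between levels in the spirit of Agarwal et al. (2017).

**Theorem 3.1 (Complete graphs).** *If $\mathcal G$ is complete, then $R^\star\le4n^{3/2}\sqrt{KT\ln K}$ for every $D$.*

*Proof.* Number the players in the order of play, and set
$$\gamma_0=\sqrt{nK\ln K/T},\qquad\gamma_i=\gamma_{i-1}/A_i,\qquad\eta_i=\gamma_i/(2n^2),\qquad c_i=2(n-i).$$
After seeing the actions $u$ of its predecessors, player $i$ plays $a$ with probability $p_t(a\mid u)\propto\exp(-\eta_i\sum_{s<t}\hat\ell_s(ua))$, where
$$\hat\ell_t(ua)=\frac{(c_i+1-r_t(\mathbf a(t)))\,\mathbf 1\{\mathbf a(t)\text{ begins with }ua\}}{P_t(ua)+\gamma_i}.$$
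Here $P_t(v)$ is the probability, given the past, that $\mathbf a(t)$ begins with $v$. Player $i$ can compute $P_t(ua)$ because it sees all the data used by its predecessors.

For a prefix $v$ of length $i$, put $\beta_t(v)=\gamma_i/(P_t(v)+\gamma_i)$. Let $\ell_t(v)$ be the mean of $1-r_t(\mathbf a(t))$ given the past and the prefix $v$. Given the past, $\hat\ell_t(v)$ has mean $(c_i+\ell_t(v))(1-\beta_t(v))$, and $\eta_i\hat\ell_t(v)^2/2$ has mean at most $\beta_t(v)$. Concavity of $p\mapsto p/(P_t(u)p+\gamma_i)$ gives
$$\sum_ap_t(a\mid u)\beta_t(ua)\le\beta_t(u).$$

Let $u_0,\dots,u_n$ be the prefixes of a comparator $\mathbf x$. Exponential weights with nonnegative losses has regret at most $\ln A_i/\eta_i+\frac{\eta_i}2\sum_t\langle p_t,\hat\ell_t^2\rangle$. Apply this at $u_{i-1}$ and take expectations. Since $c_i+2=c_{i-1}$, we get
$$\mathbb E\sum_t\big(\ell_t(u_{i-1})-\ell_t(u_i)\big)\le\frac{\ln A_i}{\eta_i}+\mathbb E\sum_t\big(c_{i-1}\beta_t(u_{i-1})-c_i\beta_t(u_i)\big).$$
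The sum over $i$ telescopes and yields $R(T)\le2n^2K\ln K/\gamma_0+2n\gamma_0T$, which is the claim. ∎

One missing edge is enough to make the cost positive at every fixed delay.

**Theorem 3.2 (A missing edge).** *If $\mathcal G$ is not complete, then $R^\star\ge T/(3D)$.*

*Proof.* Fix the strategies. Let $i$ and $j$ be non-adjacent, with $i$ earlier in a topological order. For $v\in\{0,1\}$, let $\mathbf x^v$ be the joint action in which $i$ and $j$ play $v$ and everybody else plays $0$. Call these two joint actions good and the others bad.

Condition on the past. Let $\mu_v$ be the probability that the players before $j$ act as in $\mathbf x^v$. Let $\nu_v$ be the probability that $j$ plays $v$ when all its parents play $0$. The seeds are independent and $j$ does not see $i$, so
$$\Pr(\text{bad})\ge\mu_0\nu_1+\mu_1\nu_0\ge2\min_v\mu_v\nu_v\ge2\min_v\Pr(\mathbf x^v).$$
Call the likelier good action the *favorite*, breaking ties in a fixed way. The team departs from the favorite with probability at most $\frac32\Pr(\text{bad})$.

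In round $t$, the adversary extends the history it knows by appending one favorite after another, until it has a forecast for round $t$. It can do so because it has already chosen $r_1,\dots,r_{t-1}$. With $\kappa=2/(3D)$, it pays $1-\kappa$ for the forecast, $1$ for the other good action, and $0$ for bad actions.

Let $b_t$ be the unconditional probability of a bad action in round $t$. The forecast is correct if the favorite is played in all rounds of $(t-D,t]$. Hence the expected regret in round $t$, against the average of the two good actions, is
$$b_t+\frac\kappa2-\kappa\Pr(\text{forecast is wrong})\ge b_t+\frac\kappa2-\frac1D\sum_{t-D<s\le t}b_s .$$
The sum over $t$ is at least $\kappa T/2$. ∎

To match this bound, we use a version of the sampling argument of Newman (1991).

**Lemma 3.3 (Short seeds).** *Let $\Psi_1,\dots,\Psi_N$ be functions of independent random variables $\omega_1,\dots,\omega_k$, with $|\Psi_j|\le H$. If $M>2kH^2\ln(2N)$, there are $k$ lists of length $M$ with the following property. Drawing each $\omega_i$ independently and uniformly from its list changes every $\mathbb E\Psi_j$ by at most $1$.*

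*Proof.* Fill list $i$ with independent copies of $\omega_i$. The average of $\Psi_j$ over the $M^k$ combinations has the correct mean, and changing one entry moves it by at most $2H/M$. By the bounded differences inequality, its error exceeds $1$ with probability at most $2e^{-M/(2kH^2)}<1/N$. ∎

**Theorem 3.4 (One source).** *If $\mathcal G$ has one source, then $R^\star=O(\sqrt T+T/D)$.*

*Proof.* It suffices to obtain regret $O(D)$ when $T=D^2$. In general, one uses that strategy with delay parameter $D'=\min\{D,\lceil\sqrt T\rceil\}$ and restarts it every $D'^2$ rounds.

Divide time into $O(D)$ windows of $W=\lfloor D/2\rfloor$ rounds. The first window and the leftover rounds cost $O(D)$. In the other windows, the team alternates between two copies of the single-player algorithm of Theorem 3.1, with arm set $\mathcal A$.

Suppose that a copy starts one of its windows with history $s$. Let $V_{\mathbf x}(s)$ be its largest expected future regret against $\mathbf x$, when the rounded reward functions of each of its windows are chosen at the start of that window. Theorem 3.1 gives $V_{\mathbf x}(\emptyset)=O(D)$. For any rounded reward functions $f$ in the current window, the variable
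$$\Psi_{\mathbf x,f}=(\text{regret against }\mathbf x\text{ in this window})+V_{\mathbf x}(\text{next history})$$
has mean at most $V_{\mathbf x}(s)$ and absolute value at most $D^2$. Apply Lemma 3.3 to these variables. For large $D$, the copy may draw its randomness from a list of length $\binom W6$, depending on $s$, while each mean increases by at most $1$.

The index into the list is sent during the preceding window. In every round, all players know the scheduled joint action; in the first window it is a fixed one. The source picks six rounds of the window uniformly at random and departs from the schedule in exactly those rounds. Every other player departs exactly when its selected parent does. Everybody thus learns the six rounds, which form the index. In these rounds the running copy is given reward $0$. This replaces six reward functions by zero and costs at most $6$.

Consider window $e$. The history of its copy is determined by the end of window $e-2$. So are its reward functions, given the adversary's randomness, because $2W\le D$. Its index is drawn afterwards, independently of the six rounds that are zeroed in window $e$. The index is therefore uniform given $s$ and $f$. Telescoping $V_{\mathbf x}$ for each copy gives regret $O(D)$, plus $O(1)$ per window. ∎

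We turn to graphs with $k\ge2$ sources, and set
$$\alpha=\frac{k+1}{2k+1},\qquad B=D^{1-\alpha}=D^{k/(2k+1)} .$$
Suppose that each source deviates privately at rate $\varepsilon$. Over $D$ rounds, it cannot detect that these deviations are harmful until they have cost about $\sqrt{\varepsilon D}$. Meanwhile, a bonus that requires all $k$ sources to deviate together stays hidden for about $\varepsilon^{-k}$ rounds. The two quantities balance at $B$. The next theorem shows that no strategy does better.

**Theorem 3.5 (Lower bound for several sources).** *There is an absolute constant $c>0$ such that $R^\star\ge cTD^{-\alpha}$ whenever $k\ge2$ and $T\ge2D$.*

*Proof.* Theorem 3.2 covers $D<32$, so let $D\ge32$. Put $m=\lfloor B^2/16\rfloor\ge1$ and $\Delta=1/(64\sqrt m)$.

The *bit* of a source is $0$ if it plays action $0$, and $1$ otherwise. A joint action is *mixed* if the $k$ bits are not all equal. We measure regret against the average of the all-zero and all-one joint actions.

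Divide time into blocks of $2D$ rounds, and pay zero in leftover rounds. For each block the adversary draws fresh fair bits $Y=(Y_t)$, and chooses one of two types with equal probability.

- In a *noisy* block, unmixed actions earn $Y_t/2$. Mixed actions earn $Y'_t/2$, where the $Y'_t$ are independent Bernoulli$(\frac12-\Delta)$ variables.
- In a *flat* block, all actions earn $Y_t/2$, apart from the bonuses described below.

Condition on the past $\mathcal H$, meaning the actions and the adversary's random choices in earlier blocks. The adversary knows $\mathcal H$ throughout the second half of the block. Let $b_i\in\{0,1\}^{2D}$ be the bits that source $i$ would play if it received the rewards $Y_t/2$. Sources observe only rewards, so $b_1,\dots,b_k$ are independent given $(\mathcal H,Y)$. Let $\pi$ be the probability, given $\mathcal H$, that these strings have more than $m$ mixed positions.

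*Case $\pi>1/16$.* The adversary pays no bonus, so a flat block has zero regret. Generate the observed rewards from two independent stacks, one for mixed rounds and one for unmixed rounds. The two block types differ only in the mixed stack. Whether more than $m$ rounds are mixed depends on that stack only through its first $m$ entries. By Pinsker's inequality, the probability of this event in a noisy block is at least $\pi-\Delta\sqrt{2m}\ge1/32$. A noisy block therefore has expected regret at least $\frac\Delta2\cdot\frac m{32}=\sqrt m/4096$.

*Case $\pi\le1/16$.* A noisy block has nonnegative expected regret. In a flat block, the adversary draws an independent string $b_0$ from the law of $b_1$ given $(\mathcal H,Y)$. The tuples $(b_0,b_2,\dots,b_k)$ and $(b_1,\dots,b_k)$ have the same law. With probability at least $7/8$, both have at most $m$ mixed positions. In that event, comparison through $b_2$ shows that all the events
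$$E_i=\{b_i\text{ differs from }b_0\text{ in at most }2m\text{ positions}\},\qquad i\in[k],$$
hold. Define
$$\pi_{i,t}=\Pr\big(E_i,\ b_i(t)\ne b_0(t)\mid\mathcal H,Y,b_0\big).$$
Then $\sum_t\pi_{i,t}\le2m$ for each $i$. Hence at least $D/2$ rounds in the second half satisfy $\frac1k\sum_i\pi_{i,t}\le4m/D$. The adversary selects $\lfloor B\rfloor$ of them. In each selected round $t$, it adds a bonus of $1/2$ to the joint actions whose $k$ bits all equal $1-b_0(t)$.

Up to and including the first round in which they collect a bonus, the sources play $b_1,\dots,b_k$. By conditional independence and the AM–GM inequality, the probability that they collect any bonus is at most
$$\frac18+B\Big(\frac{4m}D\Big)^k\le\frac18+4^{-k}\le\frac14 .$$
The comparator gains $\lfloor B\rfloor/4$ from the bonuses, and the team gains at most $\lfloor B\rfloor/8$ in expectation.

In both cases, the block has expected regret at least an absolute constant times $B$. There are at least $T/(4D)$ blocks. ∎

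For the matching upper bound, the players look up a common "coin" in a fixed table indexed by the recent rewards. This raises two difficulties. First, the coin is secret only after the rewards have become unpredictable. Second, until then the adversary can pay constant rewards that are correlated with the coin, and so forge any estimate computed from public data alone.

We therefore let each group keep its own weights over joint actions, and update them only through the effect of its own private choices. The weights of different groups may disagree. Lemma 3.6 shows that the joint regret nevertheless splits into one linear regret for each group.

We first describe one window of $W=D-\lceil8\log_2D\rceil$ rounds, with fixed rounded reward functions $f_1,\dots,f_W$. For now, each group $i\in[k]$ acts as a single player with its own randomness. Write $y_t$ for the observed reward, and set
$$\varepsilon=\tfrac13D^{-1/(2k+1)},\qquad\rho=1/\lceil D^\alpha\rceil,\qquad L=14\ln D,\qquad\Lambda=3^{k+1}KL^2/\varepsilon .$$
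For large $D$ we have $\rho\le\varepsilon$. Moreover,
$$\varepsilon^{-k}=O(B),\qquad\varepsilon D\le B^2,\qquad\rho D\le B,\qquad\Lambda=O(BL^2).\tag{1}$$

A *coin* consists of an infinite list of pairs in $\mathcal A\times[0,2]$ and of numbers $\sigma_1,\dots,\sigma_k\in\{\frac12,\frac32\}$. It is *fresh* if all these entries are independent and uniform. A *table* $h$ assigns a coin to every sequence of fewer than $W$ rounded rewards. Given weights $w_i$ and a width $\delta_i$, define the acceptance probability
$$\phi_i(\mathbf z,\theta)=\left(1+\exp\Big(-L\,\mathrm{clip}\Big(\frac{w_i(\mathbf z)-\theta}{\delta_iw_i(\mathbf z)}\Big)\Big)\right)^{-1},$$
where clip is the projection onto $[-1,1]$.

> **Algorithm 1: One window for group $i$**
>
> **Input:** a distribution $q_i$ on $\mathcal A$ and a table $h$.
>
> Let $w_i(\mathbf x)$ be the least positive multiple of $\rho$ that is at least $q_i(\mathbf x)$. Set $S_i=0$ and start in the mode *testing*. For $t=1,\dots,W$:
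>
> 1. Set $(\delta_i,\varepsilon_i)=(\varepsilon,\varepsilon)$ if testing, and $(\delta_i,\varepsilon_i)=(\rho,0)$ if *settled*. Read the coin $h(y_1,\dots,y_{t-1})$.
> 2. Scan its list, privately accepting each pair with probability $\phi_i$. The *plan* is the group's component of the joint action in the first accepted pair.
> 3. Privately draw $d_i\sim\text{Bernoulli}(p_i)$, where $p_i=\sigma_i\varepsilon_i$. Play the plan if $d_i=0$, and a uniformly random action if $d_i=1$.
> 4. Observe $y_t$, and compute $g_{i,t}$ and $X_{i,t}$ from (2) and (3).
> 5. If testing, set $S_i\leftarrow\max\{0,S_i+\ln(1+X_{i,t}/B)\}$, and become settled if $S_i\ge L$.
>
> **Output:** $G_i(\mathbf x)=\sum_tg_{i,t}(\mathbf x)+\Lambda/w_i(\mathbf x)$ for all $\mathbf x\in\mathcal A$.

To define the estimates, we drop the index $t$. Let $(\mathbf z,\theta)$ be the first pair in the list, and let $\xi_i$ indicate that group $i$ accepted it. Put $I_i=\mathbf 1\{|\theta-w_i(\mathbf z)|<\delta_iw_i(\mathbf z)\}$ and $s_j=5-4\sigma_j\in\{3,-1\}$. Then
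$$g_i(\mathbf x)=\mathbf 1\{\mathbf z=\mathbf x\}\,I_i\,\frac{2KL}{\delta_iw_i(\mathbf x)}\,\big(\xi_i-\phi_i(\mathbf z,\theta)\big)\,y\prod_{j=1}^ks_j,\tag{2}$$
$$X_i=(w_i(\mathbf z)-\theta)\,g_i(\mathbf z)+C_i,\qquad C_i=-\frac{d_i-p_i}{1-p_i}\,y\prod_{j>i}s_j.\tag{3}$$
The variable $X_i$ estimates what the private randomization of group $i$ costs the team.

For every value of the coin, $g_i(\mathbf x)$ and $X_i$ each equal $y$ times a factor that has mean zero over the group's current private choices. We call this the *centering property*. Since $p_i\le\frac12$, we also have
$$|g_i(\mathbf x)|\le\frac{2K3^kL}{\delta_iw_i(\mathbf x)}=O(LD^{2\alpha}),\qquad|X_i|\le2K3^kL\,I_i+|C_i|=O(L).\tag{4}$$
For large $D$, this gives $|g_i(\mathbf x)|\le D^2$ and $|X_i|\le B/2$.

**Lemma 3.6 (Splitting the regret).** *Fix the weights, the modes and a reward function $f$, and let the coin be fresh. For every $\mathbf x\in\mathcal A$,*
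$$f(\mathbf x)-\mathbb Ey=\sum_{i=1}^k\mathbb E\big[g_i(\mathbf x)-\langle w_i,g_i\rangle+X_i\big]+O(e^{-L}).\tag{5}$$
*Moreover, $|\mathbb Eg_i(\mathbf x)|\le1$ and $\mathbb EX_i^2=O(L^2\varepsilon)$. If group $i$ is settled, then $\mathbb E|X_i|=O(L\rho)$.*

*Proof.* Condition on the list and the acceptance decisions. This fixes the joint plan $\bar{\mathbf a}$. The triples $(\sigma_j,d_j,a_j)$, where $a_j$ is the action of group $j$, are then independent. Since $\mathbb Es_j=1$ and $\mathbb Es_j\sigma_j=0$, every function $\psi$ satisfies
$$\mathbb E[s_j\psi(a_j)]=\psi(\bar a_j),\qquad\mathbb E\Big[\frac{d_j-p_j}{1-p_j}\psi(a_j)\Big]=\mathbb E\psi(a_j)-\psi(\bar a_j).$$
In particular, $y\prod_js_j$ has conditional mean $f(\bar{\mathbf a})$.

Remove the conditioning, and let $v_i=\mathbb Ef(a_1,\dots,a_i,\bar a_{i+1},\dots,\bar a_k)$. The same identities give $\mathbb EC_i=v_{i-1}-v_i$, so
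$$\sum_i\mathbb EC_i=v_0-\mathbb Ey.\tag{6}$$

Let $\Phi_{\mathbf z}(\xi)$ be the mean of $f(\bar{\mathbf a})$ given the first pair and the decisions $\xi\in\{0,1\}^k$. It does not depend on $\theta$. Extend it multilinearly to $[0,1]^k$, so that $|\partial_i\Phi_{\mathbf z}|\le1$. If all groups accept, the plan is $\mathbf z$. If all reject, the scan continues on an identically distributed list. Thus $\Phi_{\mathbf z}(\mathbf 1)=f(\mathbf z)$ and $\Phi_{\mathbf z}(\mathbf 0)=v_0$.

The function $F_{\mathbf z}(\theta)=\Phi_{\mathbf z}(\phi_1(\mathbf z,\theta),\dots,\phi_k(\mathbf z,\theta))$ is Lipschitz, and it is the mean of $f(\bar{\mathbf a})$ given the first pair. Hence
$$F_{\mathbf z}(0)=f(\mathbf z)+O(e^{-L}),\qquad F_{\mathbf z}(2)=v_0+O(e^{-L}),\qquad\sum_{\mathbf z}\int_0^2F_{\mathbf z}(\theta)\,d\theta=2Kv_0 .$$

For almost every $\theta$ we have $\partial_\theta\phi_i=-I_iL\phi_i(1-\phi_i)/(\delta_iw_i(\mathbf z))$. Also, $(\xi_i-\phi_i)f(\bar{\mathbf a})$ has mean $\phi_i(1-\phi_i)\partial_i\Phi_{\mathbf z}$ given the first pair. Therefore
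$$\mathbb E[g_i(\mathbf x)\mid\mathbf z,\theta]=-2K\,\mathbf 1\{\mathbf z=\mathbf x\}\,\partial_\theta\phi_i\,\partial_i\Phi_{\mathbf z}.$$
The first pair has density $1/(2K)$. Since $\phi_i$ is monotone in $\theta$, we get $|\mathbb Eg_i(\mathbf x)|\le1$. The chain rule gives
$$\sum_i\mathbb Eg_i(\mathbf x)=-\int_0^2F'_{\mathbf x}(\theta)\,d\theta=f(\mathbf x)-v_0+O(e^{-L}),\tag{7}$$
and integration by parts gives
$$\sum_i\mathbb E[\theta g_i(\mathbf z)]=-\sum_{\mathbf z}\int_0^2\theta F'_{\mathbf z}(\theta)\,d\theta=2Kv_0-2\sum_{\mathbf z}F_{\mathbf z}(2)=O(e^{-L}).\tag{8}$$
Now $X_i-\langle w_i,g_i\rangle=C_i-\theta g_i(\mathbf z)$, so (6)–(8) prove (5).

The remaining claims follow from (4), because $\Pr(I_i=1)\le\delta_i$ and $\mathbb EC_i^2=O(\varepsilon_i)$. ∎

We return to coins read from a table. Fix the table, the weights and the reward functions. Let $P(\mathbf y)$ be the probability that the observed rewards begin with the sequence $\mathbf y$. Round $t$ is *exposed* if $P(y_1,\dots,y_{t-1})>D^{-8}$, and *covered* otherwise. The exposed rounds form an initial segment of the window. These notions are used only in the analysis.

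**Lemma 3.7 (Exposed rounds).** *For every table, every $i$ and every $\mathbf x$,*
$$\mathbb E\sum_{t\text{ exposed}}(f_t(\mathbf x)-y_t)\le O(BL),\qquad\Big|\mathbb E\sum_{t\text{ exposed}}g_{i,t}(\mathbf x)\Big|\le\frac\Lambda{w_i(\mathbf x)} .$$

*Proof.* We first show that groups rarely settle too early. Fix a sequence $\mathbf y$, and feed it to the groups regardless of what they play. Whenever the true rewards begin with $\mathbf y$, the true run agrees with this artificial run up to that point.

In the artificial run, the centering property makes the $X_{i,t}$ martingale differences. For each starting round, the running product of the factors $1+X_{i,t}/B$ is thus a nonnegative martingale of mean one. Group $i$ settles only if one of these products reaches $e^L$. By the maximal inequality, this has probability at most $De^{-L}$. At most $D^9$ sequences of length less than $W$ have $P(\mathbf y)>D^{-8}$. Consequently,
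$$\Pr(\text{some group is settled in an exposed round})\le kD^{10}e^{-L}=kD^{-4}.\tag{9}$$

Next, let $y_t^\star$ be a most likely value of $y_t$ given the earlier rewards. Call round $t$ a *surprise* if $y_t\ne y_t^\star$. Each surprise multiplies $P$ by at most $1/2$. Hence at most $8\log_2D+1\le L$ exposed rounds are surprises.

Suppose that all groups are testing. Then every joint action has probability at least $(\varepsilon/2)^k/K$ given the entire past. If $f_t$ is not constant, a surprise has at least this probability. By (9), the expected number of exposed rounds with nonconstant $f_t$ is therefore at most $LK(2/\varepsilon)^k+1=O(BL)$. Rounds with constant $f_t$ have zero regret, which proves the first bound.

For the second bound, write $g_{i,t}(\mathbf x)=y_tm_t$, where $m_t$ has mean zero given the past. The past determines $y_t^\star$, the modes, and whether round $t$ is exposed. In the sum over exposed rounds in which $i$ is testing, we may thus replace $y_t$ by $y_t-y_t^\star$ without changing the mean. At most $L$ terms are then nonzero, and each is at most $2K3^kL/(\varepsilon w_i(\mathbf x))$ in absolute value. By (4) and (9), the exposed rounds in which $i$ is settled contribute at most $D^3\cdot kD^{-4}\le1$. The total is at most $\Lambda/w_i(\mathbf x)$. ∎

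In covered rounds, one fixed table can replace fresh coins. For a variable $Z_t$ of round $t$, let $\bar Z_t$ be the mean it would have with a fresh coin, given the current modes.

**Lemma 3.8 (Covered rounds).** *For large $D$ there is a table such that*
$$\big|\mathbb E[\mathbf 1\{t\text{ covered}\}(Z_t-\bar Z_t)]\big|\le1/D$$
*for all weights, all rounded reward functions and all $t$. Here $Z_t$ is any of $y_t$, $g_{i,t}(\mathbf x)$, $X_{i,t}$, $X_{i,t}^2$ and $X_{i,t}\mathbf 1\{i\text{ is settled in round }t\}$.*

*Proof.* Fill the table with independent fresh coins, and consider one of the inequalities. Condition on the entries indexed by sequences of length less than $t-1$. These fix the joint law of the first $t-1$ rewards and the modes in round $t$.

The expectation is now a sum over the sequences $\mathbf y$ of length $t-1$ with $P(\mathbf y)\le D^{-8}$. The term for $\mathbf y$ depends only on $h(\mathbf y)$ and has mean zero. Since $|Z_t|\le D^2$, it ranges over an interval of length at most $2D^2P(\mathbf y)$. The terms are independent, and the squared lengths sum to at most $4D^{-4}$. By Hoeffding's inequality, the failure probability is at most $2e^{-D^2/2}$. There are $e^{O(D\log D)}$ inequalities, so some table satisfies all of them. ∎

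**Lemma 3.9 (One window).** *With this table, for all inputs $q_1,\dots,q_k$, all rounded reward functions and all $\mathbf x$,*
$$\sum_{t=1}^W\big(f_t(\mathbf x)-\mathbb Ey_t\big)\le\sum_{i=1}^k\mathbb E\big[G_i(\mathbf x)-\langle q_i,G_i\rangle\big]+O(BL^2).\tag{10}$$

*Proof.* Let $\Gamma_i=\mathbb E\sum_{t\text{ covered}}g_{i,t}$. By Lemmas 3.6–3.8, the left side of (10) is at most
$$\sum_i\Big(\Gamma_i(\mathbf x)-\langle w_i,\Gamma_i\rangle+\mathbb E\sum_{t\text{ covered}}X_{i,t}\Big)+O(BL).\tag{11}$$

The covered rounds in which $i$ is testing form an interval $J$. Since $0\le S_i\le L+1$ at all times, we have $\sum_{t\in J}\ln(1+X_{i,t}/B)\le L+1$. The inequality $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$ then gives
$$\sum_{t\in J}X_{i,t}\le B(L+1)+\frac1B\sum_{t\text{ covered}}X_{i,t}^2 .$$
By Lemmas 3.6 and 3.8 and by (1), the right side has mean $O(BL+L^2\varepsilon D/B)=O(BL^2)$. By the same lemmas, the covered rounds in which $i$ is settled contribute $O(L\rho D+1)=O(BL)$.

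Finally, Lemma 3.7 gives $\Gamma_i\le\mathbb EG_i\le\Gamma_i+2\Lambda/w_i$ coordinatewise. We also have $\|\Gamma_i\|_\infty\le D+1$ and $q_i\le w_i\le q_i+\rho$. Therefore
$$\Gamma_i(\mathbf x)-\langle w_i,\Gamma_i\rangle\le\mathbb E\big[G_i(\mathbf x)-\langle q_i,G_i\rangle\big]+2K\Lambda+K\rho(D+1).$$
Substituting these bounds into (11) and using (1) proves the lemma. ∎

It remains to run the windows on the graph and to update the distributions $q_i$.

**Theorem 3.10 (Upper bound for several sources).** *If $k\ge2$ and $T\ge D^5$, then $R^\star=O(TD^{-\alpha}\log^2(2D))$.*

*Proof.* By (4), $\|G_i\|_2\le H$ for a number $H=O(LD^{1+2\alpha})$, and $H\le D^3$ for large $D$. Consider the variables $\sum_ty_t$ and $G_i(\mathbf x)$, for all weights and all rounded reward functions. They are $e^{O(D\log D)}$ functions of the private randomness of the $k$ groups. By Lemma 3.3, inequality (10) remains true when each group draws its randomness from a fixed list of length $2^{D-W}\ge D^8$.

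Divide time into $N=\lfloor T/D\rfloor$ periods of $D$ rounds. In the first $D-W$ rounds of a period, each source plays new uniformly random bits, and every other player copies its selected parent. These bits index the group's list. All members of a group now have the same randomness and see the same rewards. They can therefore execute Algorithm 1 together in the remaining $W$ rounds.

After each period, group $i$ replaces $q_i$ by the Euclidean projection of $q_i+G_i/(H\sqrt N)$ onto the simplex. This is online gradient ascent (Zinkevich, 2003). For every sequence of vectors of norm at most $H$ and every $\mathbf x$, it guarantees
$$\sum_{\text{periods}}\big(G_i(\mathbf x)-\langle q_i,G_i\rangle\big)\le2H\sqrt N .$$

Condition on the adversary's randomness and on the past at the start of a period. The inputs $q_i$ are then fixed. Because of the delay, so are all $D$ reward functions of the period. Hence (10) applies conditionally. Sending the indices and rounding the rewards cost $O(L)$ per period, and the leftover rounds cost at most $D$. Altogether,
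$$R(T)=O\big(TD^{-\alpha}L^2+LD^{1/2+2\alpha}\sqrt T+D\big).$$
Since $\alpha\le3/5$, we have $T\ge D^5\ge D^{1+6\alpha}$, so the first term dominates. ∎

Even a central controller has regret at least $\frac1{20}\min\{\sqrt{KT},T\}$ against an oblivious adversary (Auer et al., 2002, Theorem 5.1). Together with Theorems 3.1, 3.2, 3.4, 3.5 and 3.10, this proves the classification.

**Theorem 3.11 (Joint pseudo-regret on every DAG).** *Let $\mathcal G$ be a DAG with $k$ sources, and let $D\ge1$.*

1. *If $\mathcal G$ is complete, then $R^\star=\Theta(\sqrt T)$ and $\mathrm{cost}(\mathcal G,D)=0$.*
2. *If $k=1$ and $\mathcal G$ is not complete, then $R^\star=\Theta(\sqrt T+T/D)$ and $\mathrm{cost}(\mathcal G,D)=\Theta(1/D)$.*
3. *If $k\ge2$, then*
$$\Omega\big(D^{-\frac{k+1}{2k+1}}\big)\le\mathrm{cost}(\mathcal G,D)\le O\big(D^{-\frac{k+1}{2k+1}}\log^2(2D)\big).$$
*The same bounds hold for $R^\star/T$ whenever $T\ge D^5$.*

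## 4 An example

The taxation game of Östman et al. has a planner and three workers, who act in this order on a complete graph with six edges. The table shows the worst-case cost after deleting edges, with constants and logarithms omitted.

| Deleted edges | Sources | Cost | Delay needed for cost at most $\tau$ |
|---|---|---|---|
| none | 1 | $0$ | any |
| one edge between workers | 1 | $D^{-1}$ | $\tau^{-1}$ |
| all edges between workers | 1 | $D^{-1}$ | $\tau^{-1}$ |
| planner to first worker | 2 | $D^{-3/5}$ | $\tau^{-5/3}$ |
| all six | 4 | $D^{-5/9}$ | $\tau^{-9/5}$ |

The number of edges is thus a poor guide to the cost. For large $D$, the star with three edges is polynomially better than the graph with five edges and two sources.

## 5 Conclusion

We have determined the long-run cost of decentralization for every directed acyclic graph and every delay of the adversary, up to a logarithmic factor when there are several sources. Its exponent depends only on whether the graph is complete and on the number of sources.

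Three questions remain. For several sources, we have not determined the minimax regret at horizons below $D^5$. Our table is exponentially large and is obtained by a probabilistic argument, so an efficient replacement would be valuable. Finally, if the reward is a sum over given sets of players that need not be cliques, finer properties of the graph may enter the exponent.
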